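\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\title{An Analysis of Deletion Algorithms for Least Median of Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\maketitle

\begin{abstract}
Algorithms that approach the least median of squares problem by repeated minimax fitting and deletion of active observations are examined. The greedy rule is shown to be inconsistent even without outliers: on every replicated design, its estimate falls in any given open set with probability bounded away from zero. A deterministic rule based on accumulated Lagrange multipliers is then given. For symmetric unimodal errors with a finite mean, it attains the global minimum asymptotically on every design with $p=o(n)$, where $p$ is the number of parameters and $n$ the sample size. The main result is a functional central limit theorem for its path in fixed dimension. The estimate has an error of order $n^{-1/2}$ and a Gaussian efficiency of 81\%, whereas the exact minimizer has an error of order $n^{-1/3}$.
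\end{abstract}

\section{Introduction}

The {\it least median of squares\/} (LMS) estimator of Rousseeuw \cite{Rous84} fits a linear model to the best half of the data. Let $x_i\in\mathbb{R}^p$ and $y_i\in\mathbb{R}$, $i\in N=\{1,\ldots,n\}$, be given. Put $r_i(\theta)=y_i-x_i^\top\theta$, and let $f_k(\theta)$ be the $(k+1)$st largest of the numbers $|r_i(\theta)|$. The estimate solves
\begin{equation}\label{lms}
\min_\theta f_k(\theta)=\min_{|I|=n-k}\rho(I),\qquad
\rho(I)=\min_\theta\,\max_{i\in I}|r_i(\theta)|,
\end{equation}
with $k=\lfloor(n-1)/2\rfloor$. We denote the linear program that defines $\rho(I)$ by $P(I)$.

Krivulin \cite{Kriv92} found that, for nondegenerate data, $f_k$ has exactly $\binom{p+k}{p}$ local minima. They can be reached from the solution of $P(N)$ by deleting active observations (see also \cite{Mato95}). Exact algorithms take time of order about $n^p$ \cite{Eric06}. As a cheap substitute for the complete search, \cite{Kriv92} proposed to follow a single branch, always making the deletion that lowers $\rho$ most.

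Procedures of this kind are now common in chance-constrained optimization \cite{Cala10,Camp11} and in computer vision \cite{SimH06}. It is known that deleting a whole set of $p+1$ active observations in each round reaches the optimal value in (\ref{lms}) after at most $(p+1)k$ deletions \cite{Amal98,SimH06}, which says nothing when $k$ is about $n/2$. The results of \cite{Cala10,Camp11} bound the probability that a new observation violates the fit, but do not say whether a heuristic fit is nearly optimal. Hawkins and Olive \cite{Hawk02} showed that algorithms of another kind, based on resampling, can be inconsistent. We know of no consistency theorem or limit law for deletion algorithms in multiple regression.

Our aim is to find out what these algorithms compute. Section~2 describes the greedy rule and a new {\it balanced\/} rule. Section~3 shows that the greedy estimate remains random however large the sample is. In Section~4 the balanced rule is shown to be asymptotically optimal on arbitrary designs. Section~5 contains the main result: the path of the balanced rule, magnified by $\sqrt n$, converges to a rescaled Brownian motion. Thus a single branch of the search gives a more accurate estimate than the global minimum, which converges at the rate $n^{-1/3}$ \cite{KimP90}. Section~6 gives applications and the limits of the results.

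\section{Representation of the Algorithms}

By linear programming duality,
\begin{equation}\label{dual}
\rho(I)=\max\Bigl\{\sum_{i\in I}\sigma_iy_i:\ \sum_{i\in I}\sigma_ix_i=0,\ \sum_{i\in I}|\sigma_i|\le1\Bigr\}.
\end{equation}
Here $y_i$ may be replaced by $r_i(\theta)$ for any $\theta$. If $\rho(I)=0$, an exact fit has been found and both algorithms stop, so we leave this case aside. Write an optimal vector as $\sigma_i=\lambda_i\varepsilon_i$, where $\lambda_i\ge0$ and $\varepsilon_i=\pm1$. Then $\sum\lambda_i=1$, and $\varepsilon_ir_i(\theta)=\rho(I)$ whenever $\lambda_i>0$ and $\theta$ solves $P(I)$.

\paragraph*{Greedy algorithm.} Call $\rho(I)-\rho(I\setminus\{i\})$ the {\it gain\/} of $i$. Starting from $I=N$, delete $k$ times the observation with the largest gain, taking the smallest index in case of a tie. The estimate $\theta^G$ is any solution of the last problem $P(I)$.

\paragraph*{Balanced algorithm.} Give each observation the weight $1/n$. At time $t$, let $I_t$ be the set of observations with positive weight. Solve $P(I_t)$ to get a point $\theta_t$, the value $\rho_t$ and multipliers $\lambda_i$. Decrease each weight at the rate $\lambda_i$ until some weight vanishes, and repeat. The estimate is $\theta_{k/n}$.

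\medskip

The weights are handled as in the local ratio method \cite{BarY85}, with multipliers in place of equal rates. The total weight removed by time $t$ is $t$. Hence $|I_t|\ge n-\lfloor nt\rfloor$, at most $k+1$ linear programs are solved, and
\begin{equation}\label{feas}
f_{\lfloor nt\rfloor}(\theta_t)\le\rho_t .
\end{equation}
The step functions $\theta_t$ and $\rho_t$ are right-continuous, and $\rho_t$ is nonincreasing. Our results hold for any measurable choice among multiple solutions.

\begin{lemma}\label{major}
For all data, all $t$ and all $\theta$,
\begin{equation}\label{maj}
\int_0^t\rho_u\,du\le\int_0^tf_{\lfloor nu\rfloor}(\theta)\,du .
\end{equation}
\end{lemma}

\begin{proof}
At each time $u$ we have $\rho_u=\sum\lambda_i\varepsilon_ir_i(\theta)\le\sum\lambda_i|r_i(\theta)|$. The integrals of the $\lambda_i$ over $[0,t]$ are at most $1/n$ each and add up to $t$. Under these restrictions the weighted sum of the $|r_i(\theta)|$ is at most the right-hand side of (\ref{maj}).
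\end{proof}

\section{An Analysis of the Greedy Algorithm}

We begin with a model that can be solved exactly. Let $z_0,\ldots,z_p$ span $\mathbb{R}^p$ and add up to zero. At each $z_l$ take a group of at least $k+2$ responses in $[1,2]$. Suppose that all spacings between consecutive responses within groups are independent and have the same continuous distribution.

\begin{theorem}
In this model $f_k$ has $\binom{p+k}{p}$ local minima, and $\theta^G$ is uniformly distributed among them.
\end{theorem}

\begin{proof}
If $I$ meets every group, then $\rho(I)$ is the mean of the group maxima. Indeed, this mean is a lower bound by (\ref{dual}). There is a unique $\theta$ at which all the maxima have this residual, and the other residuals in $I$ then lie in $[0,\rho(I))$.

A local minimizer of $f_k$ solves $P(I)$ for a set $I$ of its $n-k$ smallest absolute residuals. So $I$ omits the $k_l$ largest responses of group $l$, where $k_0+\cdots+k_p=k$. Conversely, each such composition of $k$ gives a different local minimum.

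The algorithm always crosses the largest of the $p+1$ current top spacings. Fix a composition with $k\ge1$. Let $c_l$ be the least of the first $k_l$ spacings of group $l$ ($c_l=\infty$ if $k_l=0$), and $d_l$ the least of the first $k_l+1$. The composition is reached if and only if $d_l<c_j$ for all $l\ne j$. Necessity is seen at the step when $c_j$ is crossed. For sufficiency, note that $d_l$ cannot be crossed while some other group $j$ has had fewer than $k_j$ deletions.

Let $j$ minimize $c_j$. The condition says that the $(k_l+1)$st spacings of the $p$ groups $l\ne j$ are smaller than all the $k$ spacings to be crossed. Given the relative order of these $k$ spacings, this has probability $1/\binom{p+k}{p}$.
\end{proof}

The outcome is thus decided by a few exceptionally small spacings. The same happens with independent observations.

\begin{theorem}
Let $p=1$, $x_i=1$ and $k/n\to\tau\in(0,1)$. Let the $y_i$ be independent, with distribution function $H$ and a bounded, continuous, positive density $g$. Then $\theta^G$ converges in distribution to $\frac12\bigl(H^{-1}(Z)+H^{-1}(1-\tau+Z)\bigr)$, where for $0<z<\tau$
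\[
\PP(Z\le z)=\frac{L_z}{L_z+R_z},\qquad
L_z=\int_{-\infty}^{H^{-1}(z)}g^2,\qquad
R_z=\int_{H^{-1}(1-\tau+z)}^{\infty}g^2 .
\]
\end{theorem}

\begin{proof}
Consider the first $l$ spacings on the left and the first $k-l+1$ on the right. The least of them cannot be crossed until all those on the opposite side have been crossed. So at least $l$ of the $k$ deletions are made on the left if and only if this least spacing is on the right.

The number of pairs of observations in an interval $J$ at distance at most $u/n^2$ is asymptotically Poisson with mean $u\int_Jg^2$, independently for disjoint intervals (cf.\ \cite{Silv78}). Indeed, disjoint pairs give the Poisson factorial moments. Overlapping pairs that form a graph with $v$ vertices and $c<v/2$ components contribute $O(n^{v-2(v-c)})=o(1)$.

Let $l/n\to z$. Since sample quantiles converge, the least spacings on the two sides, multiplied by $n^2$, tend to independent exponential variables with rates $L_z$ and $R_z$. The number of left deletions divided by $n$ therefore tends to $Z$. Finally, $\theta^G$ is the midrange of the remaining observations.
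\end{proof}

For normal data and $\tau=1/2$, the error exceeds half a standard deviation with limiting probability about $0.18$. We now turn to regression. From here on $y_i=x_i^\top\theta^\circ+e_i$, where the errors $e_i$ are independent of each other and of the design, and have density $g$.

\begin{theorem}\label{greedy}
Let the $x_i$ take values in a fixed set $\{z_1,\ldots,z_m\}$ that spans $\mathbb{R}^p$, with relative frequencies bounded away from zero. Let $g$ be bounded, continuous and positive, and let $k/n\to\tau\in(0,1)$. Then for every nonempty open set $U\subset\mathbb{R}^p$,
\[
\liminf_{n\to\infty}\PP(\theta^G\in U)>0 .
\]
\end{theorem}

\begin{proof}
Fix $\theta^*\in U$ and write $r_i=r_i(\theta^*)$. Observations with the same design point form a group. Choose $\gamma>0$ so that $4\gamma\sup g<1-\tau$, and so that $\max_l|z_l^\top(\theta-\theta^*)|\le2\gamma$ implies $\theta\in U$. Choose an integer $J\ge2$ with $\PP(|r_i|\ge J\gamma)<\tau/2$ in every group. By the Glivenko--Cantelli theorem, with probability tending to one,
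\begin{equation}\label{gc}
\rho(I)>2\gamma\ \text{ whenever } |I|\ge n-k,\qquad \#\{i:|r_i|\ge J\gamma\}<k .
\end{equation}
This remains true if a bounded number of responses are changed.

{\it Close pairs.} For each level $j=1,\ldots,J$, each group and each sign, select an ordered pair of observations in that group, all pairs being disjoint. Number them $\nu=1,\ldots,R=2mJ$ in order of decreasing level, and denote the selection by $\omega$. Let $\delta>0$ be a small constant. Define $B_\omega$ as the event that each pair $\nu$ has residuals $u_\nu$ and $u_\nu+d_\nu$ with
\[
\pm u_\nu\in[j\gamma,(j+\tfrac12)\gamma],\qquad \delta^\nu\le n^2d_\nu\le2\delta^\nu,
\]
where the level and the sign are those of the pair.

It suffices to show that $\PP(\theta^G\in U\mid B_\omega)\ge1/2$ for all $\omega$ and large $n$. Indeed, let $Y=\sum_\omega\one\{B_\omega\}$. The number of selections is of order $n^{2R}$ and $\PP(B_\omega)$ is of order $n^{-2R}$, so $\EE Y$ is bounded away from zero. The graph count of the preceding proof gives $\EE Y^2=O(1)$. By the Cauchy--Schwarz inequality, $\PP(\theta^G\in U)\ge(\EE Y)^2/(4\,\EE Y^2)$.

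{\it Other coincidences are unlikely.} Condition on $B_\omega$ and on the $d_\nu$. Call the observations outside the pairs {\it free}. The value $\rho(I)$ depends only on the largest and the smallest residual in each group. It equals $\sum\sigma_ir_i$, where $\sigma$ is an optimal vertex in (\ref{dual}) for these extreme observations. Only finitely many polytopes occur. Hence every gain is a linear form with coefficients in a fixed finite set, and only extreme observations can have a positive gain.

Reveal the residuals one at a time. Start with the $u_\nu$, and then take the two largest and the two smallest free residuals in each group, with their indices. Whenever an extreme free observation is deleted, reveal the next hidden one at the same end of its group, if there is one. Call an observation {\it visible\/} if it is in a pair, or is revealed and not deleted. At most $4m+2R$ are visible at any time. They determine all gains and the next deletion, as long as the largest gain is positive.

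If a group has $l$ hidden residuals, they are independent draws restricted to a known interval, of probability $\pi$ say. The next one to be revealed has conditional density at most $(l/\pi)\sup g$. Revealing it multiplies $\pi$ by a ${\rm Beta}(l,1)$ variable. Thus $l/\pi$ is a supermartingale, and its mean is at most $n$. The conditional densities of the $u_\nu$ are bounded.

Write each form in visible residuals in terms of the free residuals, the $u_\nu$ and the $d_\nu$. Call it {\it generic\/} if it involves a free residual or some $u_\nu$. Assign a generic form to the last revealed of these variables. Each variable receives a bounded number of forms, whose other terms are known when it is revealed. Summing over at most $n$ variables, we find that with probability at least $1-C\sqrt\delta$ all generic forms encountered have absolute value at least $\sqrt\delta/n^2$. Here $C$ does not depend on $\delta$. Assume this event and (\ref{gc}), and take $\delta$ small.

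{\it The pairs steer the algorithm.} If $\sigma_i\ne0$, the gain of $i$ is a form that involves $r_i$. It is at least $\sqrt\delta/n^2$ if it is generic, and in particular if $i$ is free. Otherwise $i$ is in some pair $\nu$, and the form is a combination of $d_1,\ldots,d_R$ that involves $d_\nu$. Its first nonzero term dominates, so the gain is at least $c\delta^\nu/n^2$, with $c>0$ independent of $\delta$. In particular, the largest gain is always positive.

On the other hand, a member of an intact pair $\nu$ has gain at most $d_\nu\le2\delta^\nu/n^2$, since its partner remains. The algorithm can therefore break this pair only when $\sigma$ is supported on pairs numbered $\nu$ or higher. If the pair has level $j$, then $\rho(I)\le(j+1)\gamma$ at that step.

By (\ref{gc}), no pair of level $1$ is broken. While all pairs of level $J$ are intact, only observations with $|r_i|\ge J\gamma$ are deleted, so some pair is broken. Let $j\ge2$ be the lowest level at which this happens. The final value is at most $(j+1)\gamma$, and all pairs of level $j-1$, of both signs, are retained. Hence
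\[
(j-1)\gamma+|z_l^\top(\theta^G-\theta^*)|\le(j+1)\gamma
\]
for every $l$, and $\theta^G\in U$.
\end{proof}

\section{An Analysis of the Balanced Algorithm}

In this section and the next we assume that $g$ is symmetric, Lipschitz and strictly decreasing on $[0,\infty)$, and that $\EE|e_1|<\infty$. Let $G(v)=\PP(|e_1|>v)$, and let $q$ be the inverse of $G$. For $v>0$ the function
\[
\varphi(u,v)=\PP(|e_1-u|>v)
\]
is strictly increasing in $|u|$, because its derivative in $u$ is $g(u-v)-g(u+v)$. In the proofs we move the origin to $\theta^\circ$. We write $D(\theta,v)$ for the fraction of indices with $|r_i(\theta)|>v$, and $\bar D(\theta,v)$ for its expectation. Then
\begin{equation}\label{D}
\bar D(\theta,v)\ge G(v),\qquad D(\theta_t,\rho_t)\le t .
\end{equation}

The next result places no condition on the design.

\begin{theorem}\label{cons}
Let the designs be arbitrary, $p=o(n)$, and $t=k/n\to\tau\in(0,1)$. Then, in probability,
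\[
\frac{\rho_t}{\min_\theta f_k(\theta)}\to1,\qquad
\frac1n\sum_{i=1}^n\min\{1,|x_i^\top(\theta_t-\theta^\circ)|\}\to0 .
\]
\end{theorem}

\begin{proof}
All limits below are in probability. The sets $\{(x,e):|e-x^\top\theta|>v\}$ have Vapnik--Chervonenkis dimension $O(p)$, so $\sup|D-\bar D|\to0$. Thus (\ref{D}) gives $\min f_k\ge q(\tau)-o(1)$ and $\rho_u\ge q(u+o(1))$, uniformly in $u\le t$.

Apply Lemma~\ref{major} with $\theta=0$. By the law of large numbers, $\int_0^t\rho_u\,du\le\int_0^tq+o(1)$. Subtracting the lower bound on $[0,t-\gamma]$, we get, for each small $\gamma>0$,
\[
\gamma\rho_t\le\int_{t-\gamma}^t\rho_u\,du\le\gamma q(t-\gamma)+o(1).
\]
In view of (\ref{feas}), both $\rho_t$ and $\min f_k$ tend to $q(\tau)>0$.

It follows that $\frac1n\sum\varphi(x_i^\top\theta_t,q(\tau))\le\tau+o(1)$. Every term is at least $\tau$, and it exceeds $\tau$ by a fixed amount when $|x_i^\top\theta_t|\ge\gamma$. The fraction of such terms therefore tends to zero.
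\end{proof}

\section{The Limit Law of the Balanced Algorithm}

Now let $p$ be fixed. Let the $x_i$ be independent, identically distributed and bounded, with $\Sigma=\EE x_1x_1^\top$ nonsingular. Suppose also that for some $\alpha\in(1,\infty]$,
\begin{equation}\label{tail}
G(uv)/G(v)\to u^{-\alpha}\quad\text{as }v\to\infty,\ \text{ for every }u>1 .
\end{equation}
This covers normal and logistic errors, finite scale mixtures of normal laws, and Student's laws with more than one degree of freedom.

\begin{theorem}\label{main}
Uniformly for $t$ in any interval $[t_1,t_2]\subset(0,1)$, we have $\rho_t\to q(t)$ in probability and
\begin{equation}\label{bahadur}
\theta_t-\theta^\circ=\frac{\Sigma^{-1}}{2g(q(t))}\,\frac1n\sum_{i=1}^n x_i\,{\rm sign}(e_i)\one\{|e_i|>q(t)\}+o_P(n^{-1/2}).
\end{equation}
The process $\sqrt n(\theta_t-\theta^\circ)$ converges weakly on $[t_1,t_2]$ to
\[
\frac{\Sigma^{-1/2}W(t)}{2g(q(t))},
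\]
where $W$ is a standard Brownian motion in $\mathbb{R}^p$.
\end{theorem}

The removed weights satisfy an exact balance equation. If the removed observations were precisely those outside the current strip, this would be an ordinary estimating equation. The difficulty is that the strip moves, and observations removed earlier may return to it. We show that their total weight is $o_P(n^{-1/2})$.

We rescale so that $|x_i|\le1$, and put $s_0=n^{-3/5}$. We use the following standard inequality. For a uniformly bounded class of functions $\psi$ of Vapnik--Chervonenkis type, with probability tending to one,
\begin{equation}\label{bern}
\Bigl|\frac1n\sum_i\psi(x_i,e_i)-\EE\psi\Bigr|\le C\sqrt{\frac{\EE\psi^2\,\log n}{n}}+C\,\frac{\log n}{n}\quad\text{for all }\psi .
\end{equation}
It is the form of Talagrand's inequality in \cite{Gine01}, applied to dyadic ranges of $\EE\psi^2$. The first lemma controls the early part of the path.

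\begin{lemma}\label{early}
For every $T<1$, we have $\rho_t/q(t)\to1$ and $|\theta_t|/q(t)\to0$ in probability, uniformly in $t\in[s_0,T]$.
\end{lemma}

\begin{proof}
By (\ref{tail}), $q$ varies regularly at zero with index $-1/\alpha$. Hence \cite{Bing87}, for $t\le T$ we have $\int_0^tq\le Ctq(t)$, and $q((1\pm\gamma)t)/q(t)\to1$ uniformly as $\gamma\to0$. Also $tq(t)=t^{\beta+o(1)}$ as $t\to0$, where $\beta=1-1/\alpha>0$.

Put $s_1=n^{-4/5}$. From (\ref{D}) and (\ref{bern}) we obtain, uniformly on $[s_1,T]$,
\begin{equation}\label{rel}
\bar D(\theta_t,\rho_t)\le(1+o(1))t,\qquad \rho_t\ge(1-o(1))q(t),
\end{equation}
and also $f_{\lfloor nt\rfloor}(0)\le(1+o(1))q(t)$. By Daniels' theorem \cite{Shor86}, $D(0,v)\le G(v)\log n$ for all $v$ with probability $1-1/\log n$. On this event,
\[
\int_0^{s_1}f_{\lfloor nu\rfloor}(0)\,du\le\int_0^{s_1}q(u/\log n)\,du=n^{-4\beta/5+o(1)},
\]
which is $o(tq(t))$ uniformly on $[s_0,T]$. Lemma~\ref{major} now gives $\int_{s_1}^t\rho_u\,du\le\int_{s_1}^tq+o(tq(t))$. Subtracting the lower bound (\ref{rel}) on $[s_1,(1-\gamma)t]$ yields
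\[
\gamma t\rho_t\le\gamma t\,q((1-\gamma)t)+o(tq(t)).
\]
Since $\gamma$ is arbitrary, the first assertion follows.

Suppose that the above bounds hold but $|\theta_t|\ge cq(t)$ along a sequence of $n$ and $t$, where $0<c<1$. As $\bar D$ increases along rays in $\theta$, we may shorten $\theta_t$ to length $cq(t)$ in (\ref{rel}). Pass to a subsequence with $t\to t^*$ and $\theta_t/q(t)\to z\ne0$. Note that $\PP(x_1^\top z\ne0)>0$.

If $t^*>0$, then $\bar D(\theta_t,\rho_t)\to\bar D(q(t^*)z,q(t^*))>t^*$. If $t^*=0$, we use $2\varphi(u,v)=G(v-u)+G(v+u)$ for $|u|\le v$. Fatou's lemma gives
\[
\liminf\frac{\bar D(\theta_t,\rho_t)}{t}\ge\frac12\,\EE\bigl[(1-x_1^\top z)^{-\alpha}+(1+x_1^\top z)^{-\alpha}\bigr]>1,
\]
the limit being infinite when $\alpha=\infty$. Both cases contradict (\ref{rel}).
\end{proof}

Fix $v_0,v_1$ and $T<1$ with $q(T)<v_0<q(t_2)$ and $v_1>q(t_1)$. By Lemma~\ref{early}, there are numbers $\gamma_n\to0$ such that, with probability tending to one,
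\begin{equation}\label{start}
\rho_{s_0}>v_1,\qquad \rho_T<v_0,\qquad |\theta_t|\le\gamma_n\rho_t\quad(s_0\le t\le T).
\end{equation}
We work on this event and that of (\ref{bern}). Constants $C$ below do not depend on $n$ or on the parameters $\eta$, $K$, $v_-$, $v_+$ introduced later.

Put $b_i=|e_i|$ and $a_i={\rm sign}(e_i)x_i$. These are independent, and $\EE a_i=0$. If $\lambda_i>0$ at a time $t\in[s_0,T]$, then $\varepsilon_ie_i=\rho_t+\varepsilon_ix_i^\top\theta_t>0$. Thus $\varepsilon_i={\rm sign}(e_i)$ and
\begin{equation}\label{active}
b_i=\rho_t+a_i^\top\theta_t .
\end{equation}
Let $w_i$ be the weight of observation $i$ at time $s_0$, and $m_i(t)\in[0,w_i]$ the weight it loses during $[s_0,t]$. Integration of (\ref{dual}) gives
\begin{equation}\label{ident}
\sum m_i(t)=t-s_0,\qquad \sum m_i(t)a_i=0,\qquad \sum m_i(t)b_i=\int_{s_0}^t\rho_s\,ds .
\end{equation}

Define
\[
M(\theta,v)=\sum w_i\one\{b_i-a_i^\top\theta>v\},\qquad
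A(\theta,v)=\sum w_ia_i\one\{b_i-a_i^\top\theta>v\}.
\]
Each differs by at most $s_0$ from the same sum with weights $1/n$. Put
\[
\eta_*=n^{-1/2}\log n,\qquad \Delta=\Delta(\eta)=\eta^2+\sqrt{\eta\log n/n}+s_0 .
\]
For $\eta_*\le\eta\le v_0/2$, $|\theta|\le\eta$ and $v\in[v_0,v_1]$, we have
\begin{equation}\label{local}
|M(\theta,v)-M(0,v)|+|A(\theta,v)-A(0,v)+2g(v)\Sigma\theta|\le C\Delta .
\end{equation}
Indeed, the indicators at $\theta$ and at $0$ differ only if $|b_i-v|\le\eta$, which has probability $O(\eta)$, so (\ref{bern}) bounds the random part. The means are found from $G(v+a^\top\theta)=G(v)-2g(v)a^\top\theta+O(\eta^2)$. Inequality (\ref{bern}) also shows that $|A(0,v)|\le C\sqrt{\log n/n}$, and that the $b_i$ in any interval of length $l$ have total weight at most $C(l+s_0)$.

Call $(t,v)$ a {\it state\/} if $s_0<t\le T$ and $\rho_t\le v\le\rho_{t-}$. Each $v\in[v_0,v_1]$ belongs to the state $(t(v),v)$, where $t(v)=\min\{t:\rho_t\le v\}$. At a state, an observation with $b_i-a_i^\top\theta_t>v$ is not in $I_t$, so $m_i(t)=w_i$. The rest of the removed weight is
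\[
S(t,v)=\sum m_i(t)\one\{b_i-a_i^\top\theta_t\le v\}=t-s_0-M(\theta_t,v).
\]
The second identity in (\ref{ident}) implies
\begin{equation}\label{balance}
|A(\theta_t,v)|\le S(t,v).
\end{equation}

The next lemma is a local form of Lemma~\ref{major}.

\begin{lemma}\label{key}
For every state $(t,v)$ and $v_0\le v'<v\le v_1$,
\[
\int_{v'}^v\bigl(t(u)-s_0-M(\theta_t,u)\bigr)du\le\Gamma,\qquad
\Gamma=\sum m_i(t)\,(v-b_i+a_i^\top\theta_t)_+ .
\]
\end{lemma}

\begin{proof}
Put $c_i=b_i-a_i^\top\theta_t$ and
\[
\Phi(u)=\int_{s_0}^T(\rho_s-u)_+\,ds,\qquad \Psi(u)=\sum w_i(c_i-u)_+ .
\]
For any state $(t',u)$, the identities (\ref{ident}) give
\[
\Phi(u)=\int_{s_0}^{t'}(\rho_s-u)\,ds=\sum m_i(t')(c_i-u)\le\Psi(u).
\]
At the state $(t,v)$ the same formula gives $\Phi(v)=\Psi(v)-\Gamma$. Hence $(\Phi-\Psi)(v')-(\Phi-\Psi)(v)\le\Gamma$. It remains to note that $\Phi'(u)=-(t(u)-s_0)$ and $\Psi'(u)=-M(\theta_t,u)$ almost everywhere.
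\end{proof}

For $v_0\le v_-<v_+\le v_1$, let $\mathcal{H}(\eta,v_-,v_+)$ denote the statement
\[
|\theta_t|\le\eta+(v-v_+)_+\quad\text{for every state $(t,v)$ with }v\ge v_- .
\]

\begin{lemma}\label{contr}
Assume $\mathcal{H}(\eta,v_-,v_+)$, where $\eta_*\le\eta\le v_0/2$ and $\Delta\le\eta$, and let $K\ge1$. Then every state with $v_-+\eta\le v\le v_+-2K\eta$ satisfies
\begin{equation}\label{improve}
S(t,v)+|2g(v)\Sigma\theta_t-A(0,v)|\le C\bigl(\eta^2/K+K\eta\Delta\bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Consider first any state with $v\in[v_-,v_+]$. If $m_i(t)>0$, then (\ref{active}) held at some time $s\in(s_0,t)$, where $\rho_s\ge v$. By the hypothesis, $b_i\ge\min\{\rho_s,v_+\}-\eta\ge v-\eta$. As $|\theta_t|\le\eta$, only observations with $|b_i-v|\le\eta$ contribute to $S(t,v)$. Therefore
\[
S(t,v)\le C\eta,\qquad \Gamma\le2\eta S(t,v).
\]
Write $S(u)=S(t(u),u)\ge0$. By (\ref{local}), the integrand in Lemma~\ref{key} differs from $S(u)$ by at most $C\Delta$. So
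\begin{equation}\label{decay}
\int_{v'}^{v''}S(u)\,du\le2\eta S(v'')+C(v''-v')\Delta,\qquad v_-\le v'<v''\le v_+ .
\end{equation}

Now take a state as in the lemma. Applying (\ref{decay}) to $[v+K\eta,v+2K\eta]$, we find a point $u^*$ of this interval with $S(u^*)\le C(\eta/K+\Delta)$. Applying it again to $[v-\eta,u^*]$, we get
\begin{equation}\label{avg}
\int_{v-\eta}^vS(u)\,du\le C(\eta^2/K+K\eta\Delta).
\end{equation}

For $0<l\le\eta$ we have $t(v-l)\ge t$. By (\ref{local}) and the bound on the weight of an interval,
\[
S(v-l)\ge S(t,v)-C(l+\Delta).
\]
Since $S(t,v)\le C\eta$, either $S(t,v)=O(\Delta)$, or the integral in (\ref{avg}) is at least a constant multiple of $S(t,v)^2$. As $\Delta^2\le K\eta\Delta$, both cases give the required bound on $S(t,v)$. The other term is bounded by (\ref{local}) and (\ref{balance}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The convergence of $\rho_t$ is contained in Lemma~\ref{early}. By (\ref{start}), $\mathcal{H}(\eta_0,v_0,v_1)$ holds with $\eta_0=\max\{\gamma_nv_1,\eta_*\}\to0$.

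Uniformly in $\eta\in[\eta_*,\eta_0]$, both $\Delta(\eta)$ and $\sup_v|A(0,v)|$ are $o(\eta)$. Take for $K$ a sufficiently large constant. For large $n$, inequality (\ref{improve}) then gives $|\theta_t|\le\eta/2$ at all states covered by Lemma~\ref{contr}. Consequently,
\[
\mathcal{H}(\eta,v_-,v_+)\quad\text{implies}\quad
\mathcal{H}\bigl(\eta/2,\ v_-+\eta,\ v_+-(2K+1)\eta\bigr),
\]
because for $v>v_+-2K\eta$ the new bound is weaker than the old one. Repeat this step until $\eta_*\le\eta<2\eta_*$. The endpoints move by $O(\eta_0)=o(1)$ in total.

Now $\Delta=O(n^{-3/5})$. Apply Lemma~\ref{contr} once more, with $K=n^{1/20}$, so that $K\eta\to0$. It covers the states $(t,\rho_t)$ for all $t\in[t_1,t_2]$, and gives
\[
2g(\rho_t)\Sigma\theta_t=A(0,\rho_t)+O(n^{-21/40}\log n).
\]

The variables $G(b_i)$ are uniform on $(0,1)$ and independent of the $a_i$. By Donsker's theorem,
\[
\sqrt n\,A(0,q(t))=n^{-1/2}\sum a_i\one\{G(b_i)<t\}+O(\sqrt n\,s_0)
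\]
converges weakly to $\Sigma^{1/2}W(t)$. The limit has continuous paths and $\rho_t\to q(t)$ uniformly. We may therefore replace $\rho_t$ by $q(t)$ with an error $o_P(n^{-1/2})$. This proves (\ref{bahadur}) and the weak convergence.
\end{proof}

For the LMS value of $k$, the vector $\sqrt n(\theta_{k/n}-\theta^\circ)$ is thus asymptotically normal with covariance $\Sigma^{-1}/(8g(q(1/2))^2)$. With standard normal errors, its efficiency relative to least squares is $8g(q(1/2))^2\approx0.81$.

\section{Applications}

We close with three consequences of the above analysis.

\paragraph*{Deleting whole active sets.} Suppose that the design matrix is totally unimodular, as in one-way and additive two-way layouts and in paired comparisons. The nonzero coordinates of a vertex in (\ref{dual}) then have equal absolute values. With such multipliers, the balanced algorithm deletes their whole support in each round, which is the rule of \cite{Amal98,SimH06}. So Theorem~\ref{main} gives the limit law of this rule for randomly replicated layouts. On the same data the greedy rule is inconsistent, by Theorem~\ref{greedy}.

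\paragraph*{Outliers in the responses.} Let $|x_i|\le1$, and suppose that for every unit vector $z$ more than $3n/4$ of the indices have $|x_i^\top z|\ge\kappa$. Let $|r_i(\theta^\circ)|\le d$ except for fewer than $\kappa n/24$ arbitrary responses. For $t\le1/2$, the set $I_t$ contains a regular observation with $|x_i^\top(\theta_t-\theta^\circ)|\ge\kappa|\theta_t-\theta^\circ|$. Hence $|\theta_t-\theta^\circ|\le(\rho_t+d)/\kappa$.

While $\rho_t>2d$, active observations thus have $|r_i(\theta^\circ)|\le3\rho_t/\kappa$. Since $\rho_t\le\sum\lambda_i|r_i(\theta^\circ)|$, the outliers lose weight at a rate of at least $\kappa/6$. This must end before time $1/4$. So $\rho_t\le2d$ and $|\theta_t-\theta^\circ|\le3d/\kappa$ for all $t\in[1/4,1/2]$.

\paragraph*{Convex constraints.} The balanced algorithm and Lemma~\ref{major} carry over to arbitrary finite convex functions in place of $|r_i|$, provided the minima are attained. Indeed, $\rho_u$ is then the minimum of their combination with coefficients $\lambda_i$. The average of the values up to time $t$ is therefore at most the least conditional value-at-risk \cite{Rock00} with tail fraction $t$, for all $t$ at once and in any dimension.

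\medskip

The balanced algorithm need not find the exact minimizer in (\ref{lms}). We claim no protection against outliers in the $x_i$, whose multipliers can be arbitrarily small, and so no high breakdown point. Whether the greedy algorithm is consistent for continuously distributed designs remains open.

\end{document}
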